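# A sharp computational threshold for covariance paths steered by linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when Ning's weighted-least-squares covariance paths can be computed efficiently. These paths join two covariance matrices along $\dot P_t=A_tP_t+P_tA_t'$ and minimize the integrated squared norm of $A_t$, with weight $\epsilon$ on its skew-symmetric part. Fix a rational $\epsilon>0$ and bounds $\kappa_0,\kappa_1>1$ on the condition numbers of the endpoints, and let the dimension vary. We show that the complexity is decided by

$$\Theta=\frac{(\kappa_0-1)(\kappa_1-1)}{4(\kappa_0\kappa_1-1)}\,\log(\kappa_0\kappa_1).$$

If $\Theta\le\epsilon/(1+\epsilon)$, the problem has an exact convex reformulation, and its optimal value can be computed to any accuracy in polynomial time. If $\Theta>\epsilon/(1+\epsilon)$, it is NP-hard to approximate the optimal value within some constant factor larger than one. The transition occurs at the bifurcation that Ning observed numerically in a $2\times2$ example. As a consequence, minimum-attention covariance steering is NP-hard to approximate, already without noise or with weak isotropic noise.

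## I. Introduction

A path of covariance matrices can be modeled as the state covariance of a linear system $\dot{\boldsymbol x}_t=A_t\boldsymbol x_t$. Ning [1] proposed this model for dynamic brain networks, where the entries of $A_t$ represent directed interactions. When $A_t$ is regularized by suitable quadratic forms, the model reproduces the Bures-Wasserstein and Fisher-Rao geodesics, both of which are explicit in the endpoints. The new family in [1] consists of the solutions to

$$J_\epsilon(P_0,P_1):=\min_{P_t,A_t}\Big\{\int_0^1 {\rm f}_\epsilon(A_t)\,dt\ \Big|\ \dot P_t=A_tP_t+P_tA_t',\ P_0,P_1\text{ given}\Big\},\tag{1}$$

where ${\rm f}_\epsilon(A)=\|A_{\rm s}\|_F^2+\epsilon\|A_{\rm a}\|_F^2$, and $A_{\rm s},A_{\rm a}$ are the symmetric and skew-symmetric parts of $A$. We also allow $\epsilon=\infty$, which means that $A_t$ must be symmetric. For $\epsilon=1$ and $\epsilon=\infty$, the cost is the spatial part of Brockett's attention functional [2].

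The extremals of (1) have a closed form in terms of the initial co-state, but finding the best one with prescribed endpoints has remained a difficulty. Ning gave a sufficient condition for existence and uniqueness, together with a continuation method for local solutions. In a planar example, he found two branches of solutions that merge near $\epsilon=0.13$. Sabbagh, Eldesoukey, Abdelgalil and Georgiou [3] proved existence and smoothness of minimum-attention controls, and considered a convexifying change of variables unlikely. For a related cost, they compute paths by shooting [4]. Martin and Neff [5] studied the same quadratic forms as metrics on the general linear group, and listed the lack of an algorithm for the distance among their open problems.

In this paper we locate the exact boundary of tractability for (1). Fix $\kappa_0,\kappa_1>1$ and consider endpoints of any dimension whose condition numbers are at most $\kappa_0$ and $\kappa_1$. Throughout, we write

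$$\kappa_0=e^{2a},\quad \kappa_1=e^{2b},\quad \ell=a+b,\quad q=\sinh a\,\sinh b,$$

$$\Theta=\frac{q\ell}{\sinh\ell}=\frac{(\kappa_0-1)(\kappa_1-1)\log(\kappa_0\kappa_1)}{4(\kappa_0\kappa_1-1)},\qquad c=\frac{\epsilon}{1+\epsilon}\in(0,1].\tag{2}$$

Our main result is the following dichotomy, for $\epsilon$ rational or infinite and rational endpoints.

- If $\Theta\le c$, then $J_\epsilon$ can be computed to any accuracy in polynomial time, by convex optimization (Theorem 1).
- If $\Theta>c$, then there is $\eta>0$ such that approximating $J_\epsilon$ within the factor $1+\eta$ is NP-hard (Theorem 2).

Thus there is no intermediate regime. As soon as the class contains one planar pair with two optimal paths, it contains hard instances in high dimensions. This parallels the results of Weitz [6] and Sly [7] on the hard-core model, where a uniqueness threshold is also a computational threshold.

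The closest complexity results that we know concern optimization with orthogonality constraints. Lai, Lim and Ye [8] proved that quadratic optimization over the Stiefel manifold is NP-hard. Shu [9] proved the same for the unbalanced Procrustes problem, by a penalty argument that gives no constant gap. Our reduction passes through that problem, in a form with bounded coefficients and a gap proportional to the dimension, which we prove directly.

Section II reduces (1) to a problem in one skew-symmetric matrix. Sections III and IV treat the two sides of the threshold. Section V revisits Ning's example, and Section VI concludes.

We write $\mathbb S^n_{++}$ and $\mathbb A^n$ for the positive definite and the skew-symmetric real $n\times n$ matrices, and ${\rm O}(n)$ for the orthogonal group. A prime on a matrix denotes its transpose. The spectral norm is $\|\cdot\|$, the Frobenius inner product is $\langle\cdot,\cdot\rangle$, and ${\rm dist}$ is measured in the Frobenius norm. Controls are square integrable. The Fisher-Rao metric is ${\rm tr}(P^{-1}\Delta P^{-1}\Delta)$, and its distance is ${\rm d}_{\rm info}(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|_F$, see [10, Ch. 6].

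## II. A static form of the problem

We first separate the rotation of the eigenspace from the rest of the motion. In geometric terms, the metric behind (1) is a Cheeger deformation [11] of the Fisher-Rao metric. For $K\in\mathbb A^n$, define

$$Q_K=e^{-K}P_1e^{K},\qquad g(K)=\tfrac14{\rm d}_{\rm info}(P_0,Q_K)^2,\qquad F(K)=g(K)+c\|K\|_F^2.\tag{3}$$

We write $M=\frac12\log(Q_KP_0^{-1})$, so that $g(K)={\rm tr}(M^2)$.

**Proposition 1.** *Let $P_0,P_1\in\mathbb S^n_{++}$ and $\epsilon\in(0,\infty]$. Then $J_\epsilon(P_0,P_1)=\min_K F(K)$, and every minimizer of $F$ satisfies $\|K\|\le\pi$. The optimal paths of (1) and their system matrices are exactly*

$$P_t=e^{tK}e^{tM}P_0e^{tM'}e^{-tK},\qquad A_t=e^{tK}(K+M)e^{-tK},\tag{4}$$

*where $K$ minimizes $F$. Moreover,*

$$\nabla F(K)=2\int_0^1e^{sK}(M_{\rm a}+cK)e^{-sK}ds.\tag{5}$$

*Proof.* Take $P={\rm diag}(p_i)$ and a symmetric $\Delta$. Minimizing entry by entry gives

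$$\min_{AP+PA'=\Delta}{\rm f}_\epsilon(A)=\sum_{i,j}\frac{\Delta_{ij}^2}{(p_i+p_j)^2+(p_i-p_j)^2/\epsilon}=\sum_{i,j}\frac{\Delta_{ij}^2}{4p_ip_j+(p_i-p_j)^2/c},$$

with a unique minimizing $A$. The last sum also equals

$$\min_{\Omega\in\mathbb A^n}\ \tfrac14{\rm tr}\big[(P^{-1}(\Delta-\Omega P+P\Omega))^2\big]+c\|\Omega\|_F^2 .$$

Given $P_t$ and $\Omega_t$, let $\dot R_t=\Omega_tR_t$ with $R_0=I$, and put $Q_t=R_t'P_tR_t$. Then (1) becomes the minimization of

$$\int_0^1\tfrac14{\rm tr}\big[(Q_t^{-1}\dot Q_t)^2\big]+c\|\dot R_t\|_F^2\,dt$$

over paths in $\mathbb S^n_{++}\times{\rm SO}(n)$ that start at $(P_0,I)$ and satisfy $Q_1=R_1'P_1R_1$. For a given $R_1$, the minimizers are the pairs of shortest geodesics. These are $R_t=e^{tK}$ with $e^K=R_1$ and $\|K\|\le\pi$, and $Q_t=e^{tM}P_0e^{tM'}$. This proves the claims about $J_\epsilon$, $K$ and $P_t$.

Next, perturb $e^K$ to $e^Ke^{sH}$ with $H\in\mathbb A^n$. Since $MQ_K$ is symmetric, the derivative of $g$ at $s=0$ is

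$${\rm tr}\big(Q_K^{-1}M(Q_KH-HQ_K)\big)=2\langle M_{\rm a},H\rangle .$$

Together with the formula for the derivative of the exponential, this gives (5).

The path $t\mapsto e^{tK}e^{tsH}$ has energy $\|K+sH\|_F^2$. Hence optimality of $K$ forces $M_{\rm a}+cK=0$. The matrix $A_t$ in (4) steers $P_t$, and its cost is $\|M_{\rm s}\|_F^2+c(1-c)\|K\|_F^2=F(K)$. It is therefore the optimal one. ∎

Formula (4) is the expression in [1], with $K=(1+\epsilon)(A_0)_{\rm a}$. The endpoint equation of [1] is equivalent to $M_{\rm a}+cK=0$, so its solutions give stationary points of $F$.

If $P_1$ has condition number at most $e^{2b}$, the path $e^{-tK}P_1e^{tK}$ has Fisher-Rao speed at most $2\sinh b\,\|K\|_F$. The triangle and Cauchy-Schwarz inequalities then give

$$J_\epsilon\le\tfrac14{\rm d}_{\rm info}(P_0,P_1)^2\le\big(1+c^{-1}\sinh^2b\big)J_\epsilon.\tag{6}$$

Thus a constant-factor approximation is always available for fixed $\epsilon$ and $\kappa_1$.

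## III. Covariance paths below the threshold

### A. A trace inequality

In this section we fix $K,H\in\mathbb A^n$ and put $U_t=e^{K+tH}$. The symbol $\partial^2$ denotes the second derivative in $t$ at $t=0$. The following lemma transfers a bound for planar rotations to all dimensions with no loss.

**Lemma 1.** *Let $X,Y$ be symmetric with $0\le X,Y\le I$, and let $Y_t=U_t'YU_t$. Suppose that $k$ is real analytic on $[0,1]$, that $\nu>0$, and that $\frac{d^2}{d\phi^2}k(\cos^2\phi)\le2\nu$ for all real $\phi$. Then*

$$\partial^2\,{\rm tr}\,k(X^{1/2}Y_tX^{1/2})\le\nu\|H\|_F^2 .$$

*Proof.* We may assume $k(0)=0$. We may also assume that $X$ and $Y$ are orthogonal projections. To see this, use the isometries

$$V_0=\begin{bmatrix}X^{1/2}\\(I-X)^{1/2}\\0\end{bmatrix},\qquad V_1=\begin{bmatrix}Y^{1/2}\\0\\(I-Y)^{1/2}\end{bmatrix},$$

and replace $X,Y,U_t$ by $V_0V_0'$, $V_1V_1'$ and $U_t\oplus I_{2n}$. This changes neither $\|H\|_F$ nor the nonzero eigenvalues of $X^{1/2}Y_tX^{1/2}$.

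Let $e^{i\theta_j(t)}$ be the eigenvalues of the orthogonal matrix $Z_t=(2X-I)(2Y_t-I)$. Put $h(\theta)=k(\cos^2(\theta/2))$, so that $h''\le\nu/2$. Two projections decompose simultaneously into blocks of size one and two [12]. In a block of size two with angle $\phi$, the matrix $XY_tX$ has eigenvalues $\cos^2\phi$ and $0$, while $Z_t$ is a rotation by $2\phi$. Adding the blocks gives

$$\sum_jh(\theta_j(t))=2\,{\rm tr}\,k(XY_tX)+k(1)\,{\rm tr}(I-X-Y).\tag{7}$$

We now join $Z_0$ to $Z_t$ by a path $Z(s)$, $0\le s\le1$. First move the factor $e^{-K}$ to $U_t'$ along $e^{-u(K+tH)}e^{-(1-u)K}$, with $u=2s$. Then move the factor $e^K$ to $U_t$ along $e^{u(K+tH)}e^{(1-u)K}$, with $u=2s-1$. Differentiation gives $\frac{d}{ds}Z(s)=tZ(s)G_s$, where $G_s$ is orthogonally similar to $\pm2H$ and does not depend on $t$.

Write $\theta_j=\theta_j(0)$ and $\xi_j=2h'(\theta_j)/\nu$. Let $N$ be the skew-Hermitian matrix with the eigenvectors of $Z_0$ and eigenvalues $i\xi_j$. The unitary path $Z(s)e^{-(1-s)N}$ ends at $Z_t$ and has speed $\|tG_s+N\|_F$.

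This path is piecewise analytic. By Rellich's theorem [13, Ch. II], its eigenvalues are $e^{i\vartheta_j(s)}$ with $\vartheta_j$ continuous and piecewise analytic, and $\vartheta_j(0)=\theta_j-\xi_j$. The numbers $i\dot\vartheta_j$ are the diagonal entries of its logarithmic derivative in an orthonormal eigenbasis. Hence $\sum_j\dot\vartheta_j^2\le\|tG_s+N\|_F^2$.

Taylor's formula at $\theta_j$ gives

$$h(\vartheta_j(1))\le h(\theta_j)-\tfrac\nu4\xi_j^2+\tfrac\nu4\big(\vartheta_j(1)-\vartheta_j(0)\big)^2 .$$

Summing over $j$, we obtain

$$\sum_jh(\theta_j(t))-\sum_jh(\theta_j)\le\frac\nu4\int_0^1\big(\|tG_s+N\|_F^2-\|N\|_F^2\big)ds=\beta_0t+\nu t^2\|H\|_F^2,$$

where $\beta_0$ does not depend on $t$. Both sides vanish at $t=0$. Hence the second derivative of (7) is at most $2\nu\|H\|_F^2$. ∎

Taking $k(u)=u$ shows that

$$\mathcal R(X,Y):=\|H\|_F^2-\partial^2{\rm tr}(XY_t)\ge0\qquad\text{for }0\le X,Y\le I.\tag{8}$$

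Note that $\mathcal R$ is affine in each argument.

**Corollary 1.** *For $0\le X,Y\le I$ and $0<r\le4/5$,*

$$-r\|H\|_F^2+\tfrac12r(2-3r)\mathcal R(X,Y)\le\partial^2\log\det(I-rXY_t)\le5r\|H\|_F^2 .$$

*Proof.* With $u=\cos^2\phi$, we have $u_{\phi\phi}=2(1-2u)$ and

$$-\frac{d^2}{d\phi^2}\log(1-ru)=2r\,\frac{1-2u+ru}{(1-ru)^2}.$$

The fraction is at least $-1/(1-r)\ge-5$, so Lemma 1 gives the upper bound.

The fraction is also at most $1-(2-3r)u$. Indeed, this inequality is equivalent to

$$ru^2\big[r+(2-3r)(2-ru)\big]\ge0,$$

which holds for $r\le4/5$. Put $\beta=r(2-3r)/2$. Then $k(u)=-\log(1-ru)-\beta u$ satisfies the hypothesis of Lemma 1 with $\nu=r-\beta=3r^2/2$. This gives the lower bound. ∎

### B. Convexity of the static problem

**Proposition 2.** *Let $P_0,P_1\in\mathbb S^n_{++}$ have condition numbers at most $\kappa_0,\kappa_1$, and suppose that $\Theta\le1$. Then, for all $K,H\in\mathbb A^n$,*

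$$-2\Theta\|H\|_F^2\le\partial^2g(K+tH)\le10\,\Theta\|H\|_F^2 .$$

*Proof.* Put $Q_t=U_t'P_1U_t$, and note that $\det Q_t$ is constant. Rescaling the endpoints therefore changes $g$ only by an additive constant. So we assume that the spectra of $P_0$ and $P_1$ lie in $[e^{-a},e^a]$ and $[e^{-b},e^b]$.

*Step 1: an integral of determinants.* For $x>0$,

$$\log^2x=\int_{\mathbb R}\log\frac{(1+e^\sigma x)(1+e^\sigma/x)}{(1+e^\sigma)^2}\,d\sigma,$$

as one checks by differentiating in $x$. Summing over the eigenvalues of $P_0^{-1}Q_t$ gives

$$\partial^2g=\frac12\int_{\mathbb R}\partial^2\log\det(P_0+e^\sigma Q_t)\,d\sigma .$$

Differentiation under the integral is allowed because the $t$-derivatives are locally uniformly $O(e^{-|\sigma|})$.

Define

$$x_\sigma(p)=\frac{e^a-p}{e^a-e^{-a}}\cdot\frac{e^{-a}+e^{\sigma+b}}{p+e^{\sigma+b}},\qquad y_\sigma(p)=\frac{e^b-p}{e^b-e^{-b}}\cdot\frac{e^{-b}+e^{a-\sigma}}{p+e^{a-\sigma}} .$$

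The matrices $X_\sigma=x_\sigma(P_0)$ and $Y_\sigma=y_\sigma(P_1)$ lie between $0$ and $I$. Expanding the products shows that

$$(e^a+e^{\sigma+b})(P_0+e^\sigma Q_t)=(P_0+e^{\sigma+b}I)\big(I-rX_\sigma U_t'Y_\sigma U_t\big)(e^aI+e^\sigma Q_t),$$

where

$$r=r(\sigma)=\frac{2q}{\cosh\ell+\cosh\sigma}.$$

The determinants of the two outer factors do not depend on $t$.

Since $2q\le\cosh\ell-1$ and $\Theta\le1$,

$$r\le\min\Big\{\frac{\cosh\ell-1}{\cosh\ell+1},\ \frac2\ell\Big\}\le\frac45.\tag{9}$$

For the last inequality, use the first bound when $\ell\le5/2$ and the second otherwise. Thus Corollary 1 applies.

Introduce the variable $\tau=\log\frac{1+e^{\sigma+\ell}}{e^\ell+e^\sigma}\in(-\ell,\ell)$. It satisfies

$$\frac{d\tau}{d\sigma}=\frac{\sinh\ell}{\cosh\ell+\cosh\sigma},\qquad r\,d\sigma=\frac{2\Theta}{\ell}d\tau,\qquad r=\frac{2\Theta(\cosh\ell-\cosh\tau)}{\ell\sinh\ell}.$$

In particular $\int r\,d\sigma=4\Theta$, which proves the upper bound. The lower bound follows once we show that

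$$\int_{-\ell}^{\ell}(2-3r)\,\mathcal R_\tau\,d\tau\ge0,\qquad\text{where }\mathcal R_\tau=\mathcal R(X_\sigma,Y_\sigma).\tag{10}$$

*Step 2: comparison of the remainders.* We have

$$1-x_\sigma(p)=\frac{p-e^{-a}}{e^a-e^{-a}}\cdot\frac{e^a+e^{\sigma+b}}{p+e^{\sigma+b}},$$

and a similar formula for $1-y_\sigma$. Hence the logarithmic $\sigma$-derivatives of $x_\sigma$ and $1-x_\sigma$ are bounded in absolute value by $\gamma_0$, and those of $y_\sigma$ and $1-y_\sigma$ by $\gamma_1$, where

$$2\gamma_0=\tanh\tfrac{\sigma+\ell}2-\tanh\tfrac{\sigma+b-a}2,\qquad2\gamma_1=\tanh\tfrac{\sigma+b-a}2-\tanh\tfrac{\sigma-\ell}2 .$$

Observe that $\gamma_0+\gamma_1=d\tau/d\sigma$.

For $\sigma_1\ne\sigma_2$, put $\lambda=\exp(-|\int_{\sigma_1}^{\sigma_2}\gamma_0\,d\sigma|)$. Then $X_{\sigma_2}\ge\lambda X_{\sigma_1}$ and $I-X_{\sigma_2}\ge\lambda(I-X_{\sigma_1})$. Consequently

$$X_{\sigma_2}=\lambda X_{\sigma_1}+(1-\lambda)\hat X\qquad\text{with }0\le\hat X\le I .$$

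By (8), $\mathcal R(X_{\sigma_2},Y)\ge\lambda\mathcal R(X_{\sigma_1},Y)$ for $0\le Y\le I$. The same argument in the second variable yields

$$\mathcal R_{\tau_2}\ge e^{-|\tau_2-\tau_1|}\mathcal R_{\tau_1}.\tag{11}$$

*Step 3: proof of (10).* If $r\le2/3$ everywhere, (10) follows from (8). Otherwise $\cosh\ell>5$ by (9). On $[0,\ell)$, the function $2-3r$ then changes sign once, from negative to positive, at some $\tau_0$. By (11), $e^\tau\mathcal R_\tau$ is nondecreasing. Hence

$$\int_0^\ell(2-3r)\mathcal R_\tau\,d\tau\ge e^{\tau_0}\mathcal R_{\tau_0}\int_0^\ell(2-3r)e^{-\tau}d\tau .$$

The last integral equals

$$2(1-e^{-\ell})\left[1-\frac{3\Theta}{\ell\sinh\ell}\Big(\cosh\ell-\frac{\ell}{2(1-e^{-\ell})}-\frac{1+e^{-\ell}}4\Big)\right].$$

Since $\Theta\le1$ and $\ell/(1-e^{-\ell})\ge1+\ell/2$, it is nonnegative provided that

$$\ell\sinh\ell-3\cosh\ell+\tfrac34\ell+\tfrac94\ge0 .$$

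The left side is increasing for $\ell\ge2$. At $\cosh\ell=5$, it exceeds $2.29\,(4.89+0.75)-12.75>0$. The interval $(-\ell,0]$ is treated in the same way. ∎

### C. On the computation of global solutions

**Theorem 1.** *Fix $\epsilon\in(0,\infty]$ and $\kappa_0,\kappa_1>1$ with $\Theta\le c$. Let $n$ be arbitrary, and let $P_0,P_1\in\mathbb S^n_{++}$ have condition numbers at most $\kappa_0,\kappa_1$.*

*(a) The function $F$ is convex and has exactly one stationary point $K_\star$. It gives the unique optimal path through (4).*

*(b) If $\Theta<c$, the iteration $K_{j+1}=K_j-\frac1{12c}\nabla F(K_j)$ with $K_0=0$ satisfies*

$$\|K_j-K_\star\|_F\le\pi\sqrt n\,\Big(1-\frac{c-\Theta}{6c}\Big)^j .$$

*(c) If $\epsilon$ is rational or infinite and $P_0,P_1$ are rational, then $J_\epsilon(P_0,P_1)$ can be computed with relative error $2^{-L}$ in time polynomial in $L$ and the binary length of the input.*

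*Proof.* By Proposition 2, the Hessian of $F$ lies between $2(c-\Theta)I$ and $12cI$. Thus every stationary point is a minimizer. If there were two, the analytic function $F$ would be constant on the segment between them, and hence on a line. This contradicts $F\ge c\|K\|_F^2$, and (a) follows.

The Hessian bounds also make the iteration in (b) a contraction with the stated factor, and $\|K_\star\|_F\le\pi\sqrt n$.

For (c), $F$ can be evaluated to any additive accuracy in polynomial time. The exponential is computed by scaling and squaring. The logarithm is computed, after scalar normalization, by a geometrically convergent series, since the condition numbers are bounded.

A convex function with such an evaluation oracle can be minimized over a given ball, to additive error $2^{-L}$, in polynomial time [14, Thm. 4.3.13]. We use the ball $\|K\|_F\le4n$. If $P_0\ne P_1$, then (6) shows that $\log(1/J_\epsilon)$ is at most polynomial in the input length, so additive accuracy gives relative accuracy. If $P_0=P_1$, the value is zero. ∎

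## IV. Covariance paths above the threshold

### A. Gap problems

In this section, $\mu$ denotes positive constants that do not depend on the instance, and the same holds for the constants in $O(\cdot)$. A family of matrices is *bounded* if its spectral norms are $O(1)$.

Call a minimization problem with size parameter $m$ *gap-hard* if, for some $\gamma>0$, it is NP-hard to distinguish ${\rm opt}\le t$ from ${\rm opt}\ge t+\gamma m$, where the rational number $t$ is part of the input.

Each of our reductions has a small parameter $\delta$. It produces an instance of size $O(m)$ whose value is

$$z+\delta^k\,{\rm opt}+O(\delta^{k+1}m),\qquad k\in\{1,2\},$$

where $z$ is efficiently computable. Fixing $\delta$ as a sufficiently small rational constant then preserves gap-hardness. We fix it anew in each reduction.

We start from MAX-CUT on graphs with $N$ vertices and degrees at most three, which is NP-hard to approximate within $\gamma N$ for some $\gamma>0$ [15]. Parallel edges can be removed by subdividing every edge twice. In terms of the adjacency matrix $\mathsf A$, the problem

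$$\min\{\boldsymbol s'\mathsf A\boldsymbol s\mid\boldsymbol s\in\{\pm1\}^N\}\tag{12}$$

is therefore gap-hard with size $N$.

**Lemma 2.** *Let $\mathcal M\subset\mathcal X$ be subsets of a Euclidean space, with $\mathcal M$ compact. Suppose that $u=0$ on $\mathcal M$, that $u\ge\mu\,{\rm dist}(\cdot,\mathcal M)^2$ on $\mathcal X$, and that $v$ is $O(\sqrt m)$-Lipschitz on $\mathcal X$. Then, for $\delta>0$,*

$$\inf_{\mathcal X}(u+\delta v)=\delta\min_{\mathcal M}v+O(\delta^2m).$$

*Proof.* The upper bound follows by restricting to $\mathcal M$. At distance $\rho$ from $\mathcal M$, the objective is at least $\delta\min_{\mathcal M}v+\mu\rho^2-O(\delta\sqrt m)\rho$. Minimizing over $\rho$ gives the lower bound. ∎

### B. A quadratic problem with orthogonality constraints

We need to force an orthogonal matrix to be close to a diagonal sign matrix using only three constraints. The construction is an elementary relative of the separated families of quantum expanders in [16].

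**Lemma 3.** *Given $N\ge2$, one can compute in polynomial time an integer $D$ and signed permutation matrices $G_1,G_2,G_3$ of size $m=ND$ with the following properties. They commute with every element of*

$$\mathcal D=\{{\rm diag}(\boldsymbol s)\otimes I_D\mid\boldsymbol s\in\{\pm1\}^N\},$$

*and*

$$\sum_{j=1}^3\|SG_j-G_jS\|_F^2\ge\mu\,{\rm dist}(S,\mathcal D)^2\qquad\text{for all }S\in{\rm O}(m).$$

*Proof.* Let $\Gamma={\rm SL}_2(\mathbb F_p)$, with the elementary generators $x_1=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ and $x_2=x_1'$. The Cayley graphs of these groups are expanders [17, §4.4]. That is, uniformly in the prime $p$, every real function $\xi$ on $\Gamma$ with mean $\bar\xi$ satisfies

$$\sum_{j=1}^2\sum_{x\in\Gamma}(\xi(x_jx)-\xi(x))^2\ge\mu\sum_{x\in\Gamma}(\xi(x)-\bar\xi)^2.\tag{13}$$

Take the least odd prime $p$ for which $D=|\Gamma|$ satisfies $NDe^{-D/16}<1$. Then $D=O(\log N)$.

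We choose $\chi_1,\dots,\chi_N:\Gamma\to\{\pm1\}$ so that

$$\#\{x\mid\chi_i(x)\ne\chi_j(xy)\}\ge D/8\tag{14}$$

for all $(i,j,y)$, except when $i=j$ and $y$ is the identity. By symmetry, it suffices to consider $j\le i$.

Suppose that $\chi_1,\dots,\chi_{i-1}$ have been chosen, and draw $\chi_i$ uniformly. In each condition (14), at least $D/2$ of the disagreement indicators are independent fair bits. This is clear for $j<i$. For $j=i$, omit one indicator from each cycle of $x\mapsto xy$. By Hoeffding's inequality, each condition fails with probability at most $e^{-D/16}$. There are at most $ND$ conditions, so a valid $\chi_i$ exists. We find it by checking all $2^D=N^{O(1)}$ candidates.

Index coordinates by pairs $(i,x)$. For $j=1,2$, let $G_j$ be the permutation $(i,x)\mapsto(i,x_jx)$. Let $G_3={\rm diag}(\chi_i(x))$. These matrices commute with $\mathcal D$.

The entries of $S$ split into the functions $\xi(x)=S_{(i,x),(j,xy)}$, one for each $(i,j,y)$. Such a function contributes the left side of (13) to the first two squared commutators. It contributes $4\sum_{x\in\mathcal B}\xi(x)^2$ to the third, where $\mathcal B$ is the set in (14). Whenever (14) applies,

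$$\tfrac D8\bar\xi^2\le2\sum_{x\in\mathcal B}\xi(x)^2+2\sum_{x\in\Gamma}(\xi(x)-\bar\xi)^2 .$$

Thus the commutators control $\sum_x\xi(x)^2$ for the off-diagonal functions, and $\sum_x(\xi(x)-\bar\xi)^2$ for the diagonal ones.

This proves the inequality with $\mathcal D$ replaced by its linear span. Every matrix in that span has a nearest orthogonal matrix in $\mathcal D$. Hence, for orthogonal $S$, the two distances differ by a factor of at most two. ∎

**Proposition 3.** *For bounded rational matrices $B=B'\in\mathbb R^{2m\times2m}$ and $C\in\mathbb R^{2m\times m}$, the following problem is gap-hard:*

$$\min\{{\rm tr}(W'BW)+\langle C,W\rangle\mid W\in\mathbb R^{2m\times m},\ W'W=I\}.\tag{15}$$

*Proof. Step 1: six orthogonal matrices.* Take an instance of (12) and the matrices of Lemma 3. For $1\le i,j\le3$, put $G_{ij}=I$ if $i=1$ or $j=1$, and put $G_{22}=G_1$, $G_{23}=G_2$, $G_{32}=G_3$. For $S_i,T_j\in{\rm O}(m)$, define

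$$u=\sum_{(i,j)\ne(3,3)}\|S_iG_{ij}-G_{ij}T_j\|_F^2,\qquad v=\langle S_3(\mathsf A\otimes I_D),(\mathsf A\otimes I_D)T_3\rangle .$$

Let $\mathcal M$ consist of the tuples in which all six matrices equal the same element of $\mathcal D$. Then $u=0$ and $v=D\,\boldsymbol s'\mathsf A\boldsymbol s$ on $\mathcal M$.

The five terms with $G_{ij}=I$ control the distances of all six matrices from $S_1$. The other three terms then control the commutators of $S_1$ in Lemma 3. Hence $u\ge\mu\,{\rm dist}(\cdot,\mathcal M)^2$. Applying Lemma 2 and expanding the squares shows that

$$\min_{S_i,T_j\in{\rm O}(m)}\ \sum_{i,j=1}^3\langle S_iB_{ij},C_{ij}T_j\rangle\tag{16}$$

is gap-hard for bounded rational $B_{ij},C_{ij}$.

*Step 2: one orthogonal matrix.* Define block diagonal matrices with six blocks of size $m$:

$$\Sigma={\rm diag}\Big(\frac{2i}{i^2+1}I_m\Big)_{i=1}^6,\qquad\Upsilon={\rm diag}\Big(\frac{i^2-1}{i^2+1}I_m\Big)_{i=1}^6,\qquad\Lambda=\Sigma^2=I-\Upsilon^2 .$$

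Let $w_{ij}$ be the squared difference of the $i$th and $j$th diagonal values of $\Lambda$. It is positive for $i\ne j$. Let $E$ have blocks $E_{i,j+3}=w_{i,j+3}C_{ij}$ and $E_{j+3,i}=B_{ij}'$ for $i,j\le3$, and zero blocks elsewhere. Consider

$$\Phi(V)=\|\Lambda V-V\Lambda\|_F^2-2\delta\langle E,V\rangle,\qquad V\in{\rm O}(6m).$$

For $S={\rm diag}(S_1,\dots,S_6)$ with orthogonal blocks, completing squares gives

$$\min_{\Omega\in\mathbb A^{6m}}\Big(\|\Lambda\Omega-\Omega\Lambda\|_F^2-2\delta\langle S'E,\Omega\rangle\Big)=\delta^2\Psi(S),\tag{17}$$

where

$$\Psi(S)=-\sum_{i<j}\frac{\|S_i'E_{ij}-E_{ji}'S_j\|_F^2}{2w_{ij}} .$$

Up to a known constant, $\Psi$ is the objective of (16) with $T_j=S_{j+3}'$. We claim that

$$\min\Phi=\delta^2\min\Psi+O(\delta^3m).\tag{18}$$

The minimum in (17) is attained at an $\Omega$ with $\|\Omega\|=O(\delta)$. Taking $V=Se^\Omega$ proves the upper bound in (18).

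For the lower bound, let $V$ minimize $\Phi$, and let $V_{\rm o}$ be its off-block-diagonal part. Since $\Phi(V)\le\Phi(I)=0$, we have $\|V_{\rm o}\|_F^2=O(\delta^2m)$. Let $S_i$ be an orthogonal polar factor of $V_{ii}$, and put $Z=S'V$. The diagonal blocks of $Z$ are positive semidefinite contractions. Therefore

$$I-Z_{\rm s}\ge0,\qquad{\rm tr}(I-Z_{\rm s})\le6m-\sum_i\|V_{ii}\|_F^2=\|V_{\rm o}\|_F^2 .$$

Since ${\rm tr}(S'E)=0$ and $E$ is bounded, it follows that $\langle S'E,Z_{\rm s}\rangle=O(\delta^2m)$. Also,

$$\|\Lambda V-V\Lambda\|_F=\|\Lambda Z-Z\Lambda\|_F\ge\|\Lambda Z_{\rm a}-Z_{\rm a}\Lambda\|_F .$$

Applying (17) with $\Omega=Z_{\rm a}$ proves (18). Thus minimizing $\Phi$ is gap-hard for a suitable fixed $\delta$.

*Step 3: orthonormal columns.* Let $W'W=I_{6m}$, where $W$ has square upper and lower blocks $W_1,W_2$. Put

$$u=\|W_1-\Upsilon\|_F^2,\qquad v=-2\,{\rm tr}(W_2'\Lambda W_2)-2\delta\langle E\Sigma^{-1},W_2\rangle,$$

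with $\delta$ as fixed in Step 2. The zero set $\mathcal M$ of $u$ consists of the matrices with $W_1=\Upsilon$ and $W_2=V\Sigma$, $V\in{\rm O}(6m)$. On this set, $v=\Phi(V)-2\,{\rm tr}\Lambda^2$.

For general $W$, write $W_2=V\hat\Sigma$ with $\hat\Sigma=(I-W_1'W_1)^{1/2}$. The identity

$$\hat\Sigma(\hat\Sigma-\Sigma)+(\hat\Sigma-\Sigma)\Sigma=\Upsilon^2-W_1'W_1$$

gives $\|\hat\Sigma-\Sigma\|_F\le2\|\Sigma^{-1}\|\,\|W_1-\Upsilon\|_F$. Hence $u\ge\mu\,{\rm dist}(\cdot,\mathcal M)^2$. By Lemma 2, minimizing $u+\delta'v$ is gap-hard for a small fixed $\delta'$. Up to a constant, this objective has the form (15), with $6m$ in place of $m$. ∎

### C. Endpoints with many optimal paths

Above the threshold, the feasible set of (15) appears as the set of optimal rotations for a single pair of endpoints.

**Lemma 4.** *Suppose that $a,b>0$ satisfy $q\ell/\sinh\ell>c$. Let $X={\rm diag}(I_m,-I_{2m})$, and let $\bar F$ be the function (3) for the endpoints $\bar P_0=e^{aX}$ and $P_1=e^{-bX}$. There are constants $\phi_\star\in(0,\pi/2)$, $F_\star$ and $\mu>0$, independent of $m$, such that $\bar F=mF_\star$ on*

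$$\mathcal M=\left\{K_W=\phi_\star\begin{bmatrix}0&-W'\\W&0\end{bmatrix}\ \middle|\ W\in\mathbb R^{2m\times m},\ W'W=I\right\},$$

*and $\bar F(K)\ge mF_\star+\mu\,{\rm dist}(K,\mathcal M)^2$ for all $K\in\mathbb A^{3m}$.*

*Proof.* Let $\phi_1\ge\dots\ge\phi_m$ be the principal angles between $\mathcal E=\mathbb R^m\oplus0$ and $e^{-K}\mathcal E$. The pair $(\bar P_0,Q_K)$ splits into $m$ planar blocks and $m$ scalar blocks. On the $i$th planar block, $\bar P_0^{-1}Q_K$ has eigenvalues $e^{\pm\rho(\phi_i)}$, where

$$\cosh\rho(\phi)=\cosh a\cosh b+q\cos2\phi .$$

On the scalar blocks it equals $e^\ell$. Thus

$$\bar F(K)=\tfrac14m\ell^2+\tfrac12\sum_i\rho(\phi_i)^2+c\|K\|_F^2.\tag{19}$$

Consider $\psi(\phi)=\frac12\rho(\phi)^2+2c\phi^2$ on $[0,\pi/2]$. Its derivative is $\psi'=4\phi(c-\omega)$, where

$$\omega(\phi)=q\,\frac{\rho}{\sinh\rho}\,\frac{\sin2\phi}{2\phi}.$$

We have $\omega(0)>c$ and $\omega(\pi/2)=0$. On $(0,\pi/2)$,

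$$\frac{\omega'}{\omega}=4\phi\omega\,\frac{\rho\coth\rho-1}{\rho^2}-\frac{1-2\phi\cot2\phi}{\phi}<\tfrac43\phi(\omega-1),$$

because $x\coth x-1<x^2/3$ for $x>0$ and $1-x\cot x>x^2/3$ for $0<x<\pi$.

Since $c\le1$, it follows that $\omega'<0$ wherever $\omega=c$. So $\omega$ takes the value $c$ at exactly one point $\phi_\star$, and $\psi''(\phi_\star)>0$. Consequently

$$\psi(\phi)\ge\psi(\phi_\star)+\mu(\phi-\phi_\star)^2\qquad\text{on }[0,\pi/2].$$

Put $F_\star=\ell^2/4+\psi(\phi_\star)$. Then (19) gives $\bar F=mF_\star$ on $\mathcal M$.

Partition $K$ in the same way as $X$, and let $s_1\ge\dots\ge s_m$ be the singular values of $K_{21}$. For each $k$, the sum of the $k$ largest principal angles is an orthogonally invariant metric on subspaces of a given dimension [18]. Apply its triangle inequality to the subspaces $e^{-jK/N}\mathcal E$, $0\le j\le N$. The angles between consecutive subspaces are $s_i/N+O(N^{-2})$. Letting $N\to\infty$ gives

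$$\sum_{i\le k}\phi_i\le\sum_{i\le k}s_i\qquad(1\le k\le m).$$

Summation by parts gives $\sum_i\phi_i(s_i-\phi_i)\ge0$. Equivalently,

$$\sum_is_i^2\ge\sum_i\phi_i^2+\sum_i(s_i-\phi_i)^2 .$$

Substituting in (19), we find

$$\bar F(K)-mF_\star\ge c\|K_{11}\|_F^2+c\|K_{22}\|_F^2+2c\sum_i(s_i-\phi_i)^2+\mu\sum_i(\phi_i-\phi_\star)^2 .$$

The right side is at least a constant multiple of

$$\|K_{11}\|_F^2+\|K_{22}\|_F^2+2\sum_i(s_i-\phi_\star)^2={\rm dist}(K,\mathcal M)^2 .$$

This proves the lemma. ∎

### D. On the hardness of global solutions

**Theorem 2.** *Fix $\epsilon\in(0,\infty]$ and $\kappa_0,\kappa_1>1$ with $\Theta>c$. There is $\eta>0$ such that the following task is NP-hard: given $n$ and rational $P_0,P_1\in\mathbb S^n_{++}$ with condition numbers at most $\kappa_0,\kappa_1$, approximate $J_\epsilon(P_0,P_1)$ within the factor $1+\eta$. This holds even when $P_1$ is diagonal with two distinct eigenvalues.*

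*Proof.* Decrease $a$ and $b$ slightly, so that $e^a,e^b$ are rational, $e^{2a}<\kappa_0$, $e^{2b}<\kappa_1$, and still $q\ell/\sinh\ell>c$. Take $\bar P_0,P_1$ from Lemma 4. Put $P_0=\bar P_0+\delta\Delta$, with a bounded symmetric $\Delta$ chosen below. For small $\delta$, the matrix $P_0$ is positive definite with condition number at most $\kappa_0$.

Let $F$ be the function (3) for $P_0,P_1$. Taylor expansion of $\frac14{\rm tr}\log^2(Q_K^{-1/2}P_0Q_K^{-1/2})$ in $\delta$ gives

$$F(K)=\bar F(K)+\delta\langle\Delta,\Pi_K\rangle+O(\delta^2m),$$

where

$$\Pi_K=\tfrac12\bar P_0^{-1/2}\log\big(\bar P_0^{1/2}Q_K^{-1}\bar P_0^{1/2}\big)\bar P_0^{-1/2}.$$

The remainder is uniform in $K$, because all spectra stay in a fixed compact subset of $(0,\infty)$ and $\|\Delta\|_F^2=O(m)$.

The map $K\mapsto\Pi_K$ is $O(1)$-Lipschitz in the Frobenius norm. Indeed, this is true of the exponential on $\mathbb A^n$, and of the logarithm on symmetric matrices with such spectra. Hence $\langle\Delta,\Pi_K\rangle$ is $O(\sqrt m)$-Lipschitz. Proposition 1 and Lemmas 2 and 4 now give

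$$J_\epsilon(P_0,P_1)=mF_\star+\delta\min_{W'W=I}\langle\Delta,\Pi_{K_W}\rangle+O(\delta^2m).\tag{20}$$

Let $\boldsymbol e_i$ be the standard basis of $\mathbb R^m$. The matrices $\bar P_0$ and $K_W$ act identically on each of the planes spanned by $(\boldsymbol e_i,0)$ and $(0,W\boldsymbol e_i)$. On the orthogonal complement of these planes, they are scalar. Therefore

$$\Pi_{K_W}=\begin{bmatrix}z_{11}I&z_{12}W'\\z_{12}W&z_0I+(z_{22}-z_0)WW'\end{bmatrix},$$

with constants that do not depend on $m$ or $W$. Here $z_0=-\frac12e^a\ell$.

On each plane, the logarithm in $\Pi_{K_W}$ has eigenvalues $\pm\rho(\phi_\star)$, and $\rho(\phi_\star)<\ell$. Hence $z_{22}>z_0$. Also $z_{12}\ne0$. Otherwise $Q_{K_W}$ would be diagonal on the plane, whereas its off-diagonal entry is $\pm\sinh b\,\sin2\phi_\star\ne0$.

Given an instance $(B,C)$ of (15), choose

$$\Delta=\begin{bmatrix}0&\beta_1C'\\\beta_1C&\beta_2B\end{bmatrix},$$

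where $\beta_1,\beta_2$ are fixed rationals within $\delta$ of $1/(2z_{12})$ and $1/(z_{22}-z_0)$. Then (20) becomes

$$J_\epsilon(P_0,P_1)=mF_\star+\delta\beta_2z_0\,{\rm tr}B+\delta\,{\rm opt}+O(\delta^2m),$$

where ${\rm opt}$ is the value of (15). We may replace $F_\star$ and $z_0$ by fixed rationals within $\delta^2$ of them.

By Proposition 3, computing $J_\epsilon$ on these instances is gap-hard. Since $0\le J_\epsilon\le F(0)=O(m)$, an additive gap proportional to $m$ gives a constant multiplicative gap. ∎

### E. Minimum-attention control

A gap proportional to the dimension survives small changes in the model. Consider the problem of [3] with isotropic noise. After normalizing the weights and the time horizon, it reads

$$\inf\Big\{\int_0^1\|A_t\|_F^2+\lambda\,{\rm tr}(\dot A_tP_t\dot A_t')\,dt\ \Big|\ \dot P_t=A_tP_t+P_tA_t'+\sigma I,\ P_0,P_1\text{ given}\Big\},\tag{21}$$

where $A_t$ has a square-integrable derivative.

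**Corollary 2.** *Fix $\kappa_0,\kappa_1>1$ with $\Theta>1/2$. There are $\eta,\zeta>0$ such that, for any fixed $\lambda,\sigma\ge0$ with $\lambda\sigma\le\zeta$, it is NP-hard to approximate (21) within the factor $1+\eta$, for rational endpoints with condition numbers at most $\kappa_0,\kappa_1$.*

*Proof.* Use the instances of Theorem 2 with $\epsilon=1$. If $(P_t,A_t)$ is feasible for (21), then $\tilde A_t=A_t+\frac\sigma2P_t^{-1}$ steers the same path in (1). Moreover,

$$\|A_t\|_F^2=\|\tilde A_t\|_F^2+\frac\sigma2\,\frac d{dt}{\rm tr}P_t^{-1}+\frac{\sigma^2}4{\rm tr}P_t^{-2}.$$

So the value of (21) is at least $J_1-O(\sigma m)$.

Conversely, take an optimal path (4) and subtract $\frac\sigma2P_t^{-1}$ from its system matrix. Along this path, $P_t$, $P_t^{-1}$, the system matrix and their derivatives are bounded, because $\|K\|\le\pi$. For $\lambda,\sigma\le1$, the resulting cost is at most $J_1+O((\lambda+\sigma)m)$. Hence a fixed gap persists whenever both parameters are sufficiently small.

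Finally, multiplying both endpoints by $s>0$ is equivalent to replacing $(\lambda,\sigma)$ by $(s\lambda,\sigma/s)$. If $\lambda\sigma\le\zeta$, a rational $s$ makes both numbers at most $2\sqrt\zeta$. ∎

In particular, the conclusion holds for every temporal weight $\lambda$ without noise, and for every noise level $\sigma$ when only spatial attention is charged.

## V. Example

For equal bounds $\kappa_0=\kappa_1=\kappa$, formula (2) becomes

$$\Theta=\frac{\kappa-1}{2(\kappa+1)}\log\kappa .$$

Ning's planar example has $P_0={\rm diag}(1,2)$ and $P_1={\rm diag}(2,1)$, so $\Theta=(\log2)/6$. Writing $K$ as the generator of a rotation by $\phi$ gives $F=\psi(\phi)$, with $\psi$ as in Lemma 4. The critical weight is

$$\epsilon_\star=\frac{\log2}{6-\log2}\approx0.1306,$$

in agreement with the numerical observation in [1].

For $\epsilon\ge\epsilon_\star$, the diagonal path is the unique optimum. For $\epsilon<\epsilon_\star$, there are exactly two optimal paths, given by $\pm\phi_\star$. The diagonal path then still solves the endpoint equation, but it is not a minimizer.

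By Theorems 1 and 2, the same number $\epsilon_\star$ separates polynomial time from NP-hardness for the class of all endpoints with condition numbers at most two. Some other values are listed below.

| Weight $\epsilon$ | Setting | Critical $\kappa$ (approximate) |
|---|---|---|
| $1$ | spatial attention | $4.68$ |
| $20$ | fMRI experiment in [1] | $10.18$ |
| $\infty$ | symmetric system matrices | $11.02$ |

## VI. Discussion

We have classified the complexity of (1) for every fixed rational or infinite weight and every fixed pair of condition-number bounds. Up to the threshold, every extremal is globally optimal and the problem is convex in the rotation generator. Beyond it, there is no polynomial-time approximation scheme unless ${\rm P}={\rm NP}$. In that range, no reformulation of (1) can be solved efficiently for all endpoints, under the same assumption. Hardness for some constant factor is the strongest form possible here, since (6) always gives a constant-factor approximation.

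The hardness result concerns the worst case in growing dimension. It does not exclude efficient methods for fixed dimension or for typical data, and we have not tried to optimize $\eta$. It also concerns the two-endpoint problem, and does not address the least-squares fitting of many sample covariances in [1].

For the attention problem (21) with noise or a temporal penalty, we have proved hardness but have not located the threshold. It would be interesting to know whether uniqueness and tractability again end at the same point.
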